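\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\prox}{\operatorname{prox}}

\title{Sharp forgetting rates in continual learning\\ from a Lie bracket perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dherin conjectured that catastrophic forgetting is linked to the Lie bracket between task gradients. We prove a quantitative form of this link and show that it is sharp for convex tasks. An exact identity, valid for any smooth losses and any training time, splits the degradation of past tasks into three terms: a gradient regularization term, which always helps, a curvature term, which helps when the tasks are convex, and a Lie bracket term. For $K$ convex tasks with a common minimizer within distance $R$ and brackets of average size $\beta$, one pass in any order ends with excess loss $O(\sqrt\beta R^{3/2})$, whatever the smoothness, the dimension and the number of tasks. With $N\ge2$ visits per task, the optimal worst-case excess loss over all learners is $\Theta(\sqrt\beta R^{3/2}K^{-1/4}N^{-3/2})$. We also find the sharp rates of cyclic training and of random replay, and we extend the one-pass bound to finite learning rates and to wide networks.
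\end{abstract}

\section{Introduction}

A model trained on several tasks in sequence can end up much worse than one trained on all of them jointly. A central question in continual learning is which property of the tasks is responsible. Using {\bf Backward Error Analysis} (BEA), Dherin \cite{dherin} found that two consecutive gradient steps follow the Gradient Flow (GF) of a modified loss, perturbed by the {\bf Lie bracket} of the two gradients. That paper conjectured a link between the bracket and catastrophic forgetting, and called for methods based on it. The bracket has since been used to predict the effect of reordering data \cite{rukhovich,sweeney}, and the conjecture has received partial experimental support \cite{kwapong}. The theory behind these works is a short-time expansion, whereas forgetting builds up over the time needed to learn the tasks.

Guarantees for whole training runs are stated in terms of other quantities. In linear regression, a bad ordering of tasks trained to convergence causes nearly maximal forgetting \cite{evron}. Bounds for cyclic and random orders \cite{evron,swartworth,cai,liuzhou,schliserman} scale with smoothness or Lipschitz constants. The optimal number of task accesses is known in terms of these constants \cite{woodworth}, and the number of communication rounds in terms of the distance between the task Hessians \cite{arjevani}. All these quantities can be arbitrarily large for tasks whose flows commute, although the order of training is then irrelevant.

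{\bf Our contribution:} We show that the Lie bracket can replace these quantities, and we determine the resulting rates. The starting point is an exact identity for the degradation of past tasks (Theorem \ref{thm:identity}). For $K$ convex tasks with a common minimizer and a budget of $NK$ visits, we obtain the following worst-case values of the final excess loss. Upper and lower bounds agree up to universal constants, with $N\ge2$ in the last two rows.
\begin{center}
\begin{tabular}{lll}
\toprule
Learner & Worst-case forgetting & Theorems\\
\midrule
GF, $N$ passes in a prescribed order & $\sqrt\beta R^{3/2}N^{-3/4}$ & \ref{thm:cyclic}, \ref{thm:lowerflow}\\
GF, best schedule (random replay) & $\sqrt\beta R^{3/2}K^{-1/4}N^{-3/4}$ & \ref{thm:replay}, \ref{thm:lowerflow}\\
Best learner of any kind & $\sqrt\beta R^{3/2}K^{-1/4}N^{-3/2}$ & \ref{thm:optimal}, \ref{thm:lowerall}\\
\bottomrule
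\end{tabular}
\end{center}
The last rate is attained by a method that stores a constant number of parameter vectors, and unlimited memory does not improve it. The first row extends to tasks without a common minimizer. We also prove the one-pass bound for SGD with a finite learning rate (Theorem \ref{thm:sgd}) and for wide networks (Theorem \ref{thm:network}). The closest analogue we know is the commutator scaling of splitting errors \cite{childs}. Such estimates bound a distance between trajectories, and converting a distance into a loss brings back a smoothness or Lipschitz constant. Our identity bounds the loss directly.

\section{Background on Lie brackets and gradient flows}
\label{section:background}

Consider $K\ge2$ tasks with $C^2$ losses $L_1,\dots,L_K$ on $\R^d$. We assume that the multitask loss $L=\frac1K\sum_kL_k$ has a minimizer $\theta^*$ within distance $R$ of the initialization $\theta_0$. As in \cite{evron,cai}, we measure the {\bf forgetting} of a final model $\theta$ by $L(\theta)-L(\theta^*)$. The tasks are {\bf realizable} if $L_k\ge0=L_k(\theta^*)$ for all $k$. In that case $\Omega$ denotes the closed ball of radius $2R$ around $\theta^*$, and otherwise $\Omega=\R^d$.

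\begin{definition}
The Lie bracket of two gradient fields is $[\nabla f,\nabla g]=\nabla^2g\,\nabla f-\nabla^2f\,\nabla g$. The tasks have bracket size at most $\beta>0$ if
\[
\frac1K\sum_{j=1}^K\beta_{jk}\le\beta\quad\text{for every }k,\qquad\text{where}\quad\beta_{jk}=\sup_\Omega\|[\nabla L_j,\nabla L_k]\|.
\]
\end{definition}

Throughout, $\beta$ is such a bound. A GF visit of duration $\tau$ to task $k$ follows $\dot\theta=-\nabla L_k(\theta)$ for time $\tau$. A {\bf pass} of duration $T$ visits every task once, for time $T/K$, in an arbitrary order.

We recall some classical facts about a convex $C^2$ function $f$ \cite{brezis,bauschke}. Its GF $y(t)$ exists for all $t\ge0$, and $\|\nabla f(y(t))\|$ is nonincreasing. Both the flow and the proximal map $\prox_{\tau f}(x)=\arg\min_z\{f(z)+\|z-x\|^2/(2\tau)\}$ are nonexpansive and fix the minimizers of $f$. For convex realizable tasks they therefore preserve $\Omega$. With $I=\int_0^\tau f(y(t))\,dt$, every $z$ satisfies
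\begin{gather}
I\le\tau f(z)+\tfrac12\|y(0)-z\|^2-\tfrac12\|y(\tau)-z\|^2,\label{eq:regret}\\
\tau f(y(\tau))+\tfrac{\tau^2}2\|\nabla f(y(\tau))\|^2\le I,\qquad
\tau f(y(0))\le I+\tfrac{\tau^2}2\|\nabla f(y(0))\|^2,\label{eq:ends}\\
\tau\|\nabla f(y(\tau))\|\le\tau\|\nabla f(z)\|+\|y(0)-z\|.\label{eq:brezis}
\end{gather}
If $f$ is convex and $\Lambda$-smooth, meaning that $\nabla f$ is $\Lambda$-Lipschitz, then
\begin{equation}\label{eq:coco}
\|\nabla f(x)-\nabla f(y)\|^2\le2\Lambda\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big).
\end{equation}
When also $f\ge0=f(\theta^*)$ and $h\le1/\Lambda$, taking $y=\theta^*$ gives
\begin{equation}\label{eq:step}
\tfrac12\|x-h\nabla f(x)-\theta^*\|^2\le\tfrac12\|x-\theta^*\|^2-hf(x).
\end{equation}
We use Gr\"onwall's lemma in the following form: if $u,c\ge0$ and $u(t)^2\le A+2\int_0^tuc$ for all $t$, then $u(t)\le\sqrt A+\int_0^tc$.

The bracket enters through one observation. Along the GF of $L_j$, any $C^2$ function $F$ satisfies
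\begin{equation}\label{eq:transport}
\frac d{dt}\nabla F(\theta)=-\nabla^2F\,\nabla L_j=-\nabla^2L_j\,\nabla F+[\nabla F,\nabla L_j].
\end{equation}
If $L_j$ is convex, the first term on the right cannot increase $\|\nabla F\|$. Hence, along a visit to task $j$ inside $\Omega$,
\begin{equation}\label{eq:damage}
\|\nabla L_k(\theta(\tau))\|\le\|\nabla L_k(\theta(0))\|+\tau\beta_{jk}.
\end{equation}

\section{Modified loss and forgetting in single-pass settings}

Take any finite sequence of GF visits, and let $\ell_t$ be the loss trained at time $t$, so that $\dot\theta=-\nabla\ell_t(\theta)$. We introduce the accumulated past loss, its gradient, and its bracket with the present task:
\[
F_t=\int_0^t\ell_s\,ds,\qquad v(t)=\nabla F_t(\theta(t)),\qquad b(t)=[\nabla F_t,\nabla\ell_t](\theta(t)).
\]

\begin{theorem}\label{thm:identity}
For any $C^2$ losses and any trajectory defined on $[0,T]$,
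\begin{equation}\label{eq:identity}
\int_0^T\big(\ell_t(\theta(T))-\ell_t(\theta(t))\big)dt
=-\frac12\|v(T)\|^2-\int_0^T\langle v,\nabla^2\ell_t(\theta(t))\,v\rangle\,dt+\int_0^T\langle v,b\rangle\,dt.
\end{equation}
\end{theorem}

\begin{proof}
Between switches, \eqref{eq:transport} gives $\dot v=\nabla\ell_t-\nabla^2\ell_t\,v+b$, while $\frac d{dt}F_t(\theta(t))=\ell_t-\langle v,\nabla\ell_t\rangle$. Therefore
\begin{equation}\label{eq:derivative}
\frac d{dt}\Big(F_t(\theta(t))+\frac12\|v\|^2\Big)=\ell_t-\langle v,\nabla^2\ell_t\,v\rangle+\langle v,b\rangle.
\end{equation}
The quantity being differentiated is continuous and vanishes at $t=0$, so we can integrate.
\end{proof}

\paragraph{Interpretation:} The left side of \eqref{eq:identity} is the total increase of the losses since they were trained. \emph{It has only two possible sources:} negative curvature of the present task, and the Lie bracket. The inner product $\langle v,\nabla\ell_t\rangle$, which is the multitask conflict term of \cite{dherin}, cancels in \eqref{eq:derivative}. After a pass we have $F_T=TL$, so the quantity under control is $T$ times the {\bf modified loss}
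\[
\widetilde L=L+\frac T2\|\nabla L\|^2.
\]
This has the form of implicit gradient regularization \cite{barrett}, with the duration of the pass in place of the learning rate. Unlike in BEA, $T$ need not be small.

For convex tasks, we drop the curvature term and add \eqref{eq:regret} over the visits. For all $t$ and $z$, this yields
\begin{equation}\label{eq:energy}
F_t(\theta(t))+\tfrac12\|v(t)\|^2+\tfrac12\|\theta(t)-z\|^2\le F_t(z)+\tfrac12\|\theta(0)-z\|^2+\int_0^t\|v\|\|b\|.
\end{equation}
For a single task, this is the classical energy estimate of \cite{brezis}. Over a pass inside $\Omega$, bilinearity and antisymmetry of the bracket give
\begin{equation}\label{eq:budget}
\int_0^T\|b\|\le\frac{T^2}{K^2}\sum_{j<k}\beta_{jk}\le\frac{\beta T^2}2.
\end{equation}

\begin{theorem}\label{thm:onepass}
For convex realizable tasks, one pass in any order satisfies
\[
\sqrt{2T\widetilde L(\theta(T))}\le R+\int_0^T\|b\|.
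\]
In particular, $T=\sqrt{R/\beta}$ gives $L(\theta(T))\le\frac98\sqrt\beta R^{3/2}$.
\end{theorem}

\begin{proof}
Let $u(t)^2/2$ be the left side of \eqref{eq:energy} with $z=\theta^*$. Since $F_t\ge0=F_t(\theta^*)$, we have $\|v\|\le u$ and $u^2\le R^2+2\int u\|b\|$. Apply Gr\"onwall's lemma and then \eqref{eq:budget}.
\end{proof}

For example, take two least-squares tasks that observe the same signal through a mask and through a filter. Let their Hessians be $\Lambda\operatorname{diag}(1-\cos(2\pi j/d))_j$ and $\Lambda(I-(S+S^\top)/2)$, where $S$ is the cyclic shift. Their smoothness and the distance between their Hessians are of order $\Lambda$, but $\beta=O(\Lambda^2R/d)$. One pass therefore reaches loss $O(\Lambda R^2/\sqrt d)$.

The next theorem treats SGD with an arbitrary sequence of batches. Its bracket term is the conflict term of BEA summed along the run, and no factor exponential in the training time appears.

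\begin{theorem}\label{thm:sgd}
Let $\ell_1,\dots,\ell_n$ be convex, realizable and $\Lambda$-smooth, with $M$-Lipschitz Hessians and average $L$. Let $\theta_j=\theta_{j-1}-h\nabla\ell_j(\theta_{j-1})$, where $h\le1/\Lambda$, and set $T=nh$. Then
\[
\sqrt{2T\widetilde L(\theta_n)}\le R+h^2\sum_{j=1}^n\Big\|\sum_{i<j}[\nabla\ell_i,\nabla\ell_j](\theta_{j-1})\Big\|+\frac h2\Lambda MTR^2.
\]
In particular, the last term is absent for linear regression.
\end{theorem}

\begin{proof}
Set $F_j=h\sum_{i\le j}\ell_i$, $v_j=\nabla F_j(\theta_j)$ and $E_j=2F_j(\theta_j)+\|v_j\|^2+\|\theta_j-\theta^*\|^2$. Write $g_j=\nabla\ell_j(\theta_{j-1})$. Convexity gives $F_j(\theta_j)\le F_j(\theta_{j-1})-h\langle v_j,g_j\rangle$. Together with \eqref{eq:step}, this yields
\[
E_j-E_{j-1}\le\|v_j-hg_j\|^2-s^2,\qquad s^2:=\|v_{j-1}\|^2+h^2\|g_j\|^2.
\]
Moreover $s^2\le E_{j-1}$, because $h\|g_j\|\le\|\theta_{j-1}-\theta^*\|$. Let $A=h\nabla^2\ell_j(\theta_{j-1})$. Expanding $\nabla F_j$ at $\theta_{j-1}$ and inserting the bracket as in \eqref{eq:transport}, we obtain
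\[
v_j=(I-A)(v_{j-1}+hg_j)+e_j,\qquad
\|e_j\|\le h\|[\nabla F_j,\nabla\ell_j](\theta_{j-1})\|+\tfrac12TMh^2\|g_j\|^2.
\]
Since $0\preceq A\preceq I$, we have $(I-A)^2+A^2\preceq I$, and so $\|(I-A)v_{j-1}-Ahg_j\|\le s$. Thus $\|v_j-hg_j\|\le s+\|e_j\|$, which implies $\sqrt{E_j}\le\sqrt{E_{j-1}}+\|e_j\|$. Finally, \eqref{eq:coco} and \eqref{eq:step} give $h\sum_j\|g_j\|^2\le2\Lambda h\sum_j\ell_j(\theta_{j-1})\le\Lambda R^2$. Summing over $j$ concludes the proof.
\end{proof}

For a network with square loss, negative curvature is bounded by the residual times the curvature $\kappa$ of the model. For smooth networks of width $W$ with a linear output layer in the tangent kernel parameterization, $\kappa=\widetilde O(W^{-1/2})$ with high probability on balls of fixed radius around the initialization \cite{liuzhubelkin}.

\begin{theorem}\label{thm:network}
Let $L_k=\frac12\|r_k\|^2$, where the residuals $r_k$ are $C^2$, vanish at $\theta^*$, and satisfy $\|\nabla^2r_k[u,u]\|\le\kappa\|u\|^2$ on $\Omega$. One pass of duration $T=\min\{\sqrt{R/\beta},(2\kappa R)^{-2}\}$, in any order, gives
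\[
\widetilde L(\theta(T))\le8\sqrt\beta R^{3/2}+32\kappa^2R^4.
\]
\end{theorem}

\begin{proof}
On $\Omega$, Taylor's formula gives $\langle\nabla L_k,\theta-\theta^*\rangle\ge\|r_k\|^2-2\kappa R^2\|r_k\|\ge L_k-2\kappa^2R^4$. As long as the trajectory stays in $\Omega$, we thus have
\[
\tfrac12\|\theta(t)-\theta^*\|^2+\int_0^t\ell_s(\theta(s))\,ds\le\tfrac12R^2+2\kappa^2R^4T\le R^2,
\]
so it never reaches the boundary. Next, $\nabla^2\ell_t\succeq-a(t)I$ with $a=\kappa\sqrt{2\ell_t}$, and $\int_0^Ta\le\kappa R\sqrt{2T}\le1/\sqrt2$. By \eqref{eq:derivative}, the function $Z=e^{-2\int_0^ta}(2F_t(\theta(t))+\|v\|^2)$ satisfies $\dot Z\le2\ell_t+2\sqrt Z\|b\|$. Gr\"onwall's lemma and \eqref{eq:budget} give $\sqrt{Z(T)}\le(\sqrt2+\frac12)R$. Hence $2T\widetilde L(\theta(T))\le e^{\sqrt2}(\sqrt2+\frac12)^2R^2\le16R^2$.
\end{proof}

\begin{remark}
Some control of negative curvature is necessary. The losses $(\gamma+1)x^2/2$ and $-\gamma(x-\varepsilon)^2/2$ have a constant bracket of size $\gamma(\gamma+1)\varepsilon$, and visiting them for time $\tau$ each sends $0$ to $\varepsilon(1-e^{\gamma\tau})$. At a fixed bracket size, this is unbounded as $\gamma\to\infty$. A limit on the duration is also necessary: scaling down all losses shrinks the brackets without changing the result of training each task to convergence.
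\end{remark}

\section{Forgetting in cyclic settings}

We now allow $N$ passes and drop realizability. Let $\zeta$ be a bound on $\frac1K\sum_k\|\nabla L_k(\theta^*)\|$, so that $\zeta=0$ is allowed for realizable tasks.

\begin{theorem}\label{thm:cyclic}
Let the tasks be convex, and set $\rho=R/\sqrt N$ and $T=\min\{(\rho/\beta)^{1/2},(\rho^2/(\beta\zeta))^{1/3}\}$. Run $N$ passes, each in any order, the $n$-th of duration $T_n=T(N+1-n)/N$. The final point $x_N$ satisfies
\begin{equation}\label{eq:cyclic}
L(x_N)-L(\theta^*)\le\frac{3\sqrt\beta R^{3/2}}{N^{3/4}}+\frac{(\beta\zeta)^{1/3}R^{4/3}}{N^{2/3}}.
\end{equation}
\end{theorem}

\begin{proof}
Subtracting a constant, assume $L(\theta^*)=0$. Let $x_n$ be the point after pass $n$, with $x_0=\theta_0$. We restart $F_t$ at each pass, call $V_n$ the maximum of $\|v\|$ during pass $n$, and set $B_n=\beta T_n^2/2$. By \eqref{eq:energy} and \eqref{eq:budget}, every $z$ satisfies
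\begin{equation}\label{eq:pass}
T_n(L(x_n)-L(z))\le\tfrac12\|x_{n-1}-z\|^2-\tfrac12\|x_n-z\|^2+B_nV_n.
\end{equation}

First we bound the $V_n$. The vector $q_t=\nabla F_t(\theta^*)$ has norm at most $T\zeta$. By convexity, $F_t(x)-F_t(\theta^*)-\langle q_t,x-\theta^*\rangle$ is nondecreasing in $t$, and it goes from $0$ to $T_nL(x)$ during pass $n$. Hence
\[
F_t(z)-F_t(\theta(t))\le T_nL(z)+\langle q_t,z-\theta(t)\rangle\le T_nL(z)+\tfrac12T^2\zeta^2+\tfrac12\|\theta(t)-z\|^2.
\]
Inserting this in \eqref{eq:energy} and applying Gr\"onwall's lemma, we get
\[
V_n\le B_n+\big(2T_nL(z)+\|x_{n-1}-z\|^2+T^2\zeta^2\big)^{1/2}.
\]
Take $z=\theta^*$ for $n=1$ and $z=x_{n-1}$ for $n\ge2$. Let $V$ and $B$ be the Euclidean norms of $(V_n)$ and $(B_n)$. Summing \eqref{eq:pass} at $z=\theta^*$ gives $2\sum_nT_nL(x_n)\le R^2+2BV$. As $T_n$ decreases, it follows that $V\le B+(A+2BV)^{1/2}$, where $A=2R^2+NT^2\zeta^2$. Thus $V\le4B+\sqrt A$, and
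\begin{equation}\label{eq:V}
\frac1N\sum_nV_n\le\frac V{\sqrt N}\le2\beta T^2+\sqrt2\rho+T\zeta.
\end{equation}

To reach the last iterate, we use the moving reference points of \cite{zamani}. Set $w_n=1/(N+1-n)$, $z_1=\theta^*$ and $w_{n+1}z_{n+1}=w_nz_n+(w_{n+1}-w_n)x_n$. Then
\[
w_{n+1}(x_n-z_{n+1})=w_n(x_n-z_n),\qquad w_nL(z_n)\le\sum_{i<n}(w_{i+1}-w_i)L(x_i).
\]
Since $(N-i)(w_{i+1}-w_i)=w_i$ for $i<N$, the second relation gives $\sum_nw_n(L(x_n)-L(z_n))\ge L(x_N)$. Multiply \eqref{eq:pass} at $z=z_n$ by $w_n^2$ and sum. The distances telescope and $w_nT_n=T/N$, so
\[
\frac TNL(x_N)\le\frac{R^2}{2N^2}+\frac{\beta T^2}{2N^2}\sum_nV_n.
\]
With \eqref{eq:V}, this reads $L(x_N)\le\rho^2/(2T)+\beta^2T^3+\beta T\rho/\sqrt2+\beta\zeta T^2/2$. Substituting $T$ gives \eqref{eq:cyclic}.
\end{proof}

\paragraph{Interpretation:} For $\Lambda$-smooth tasks, the last-iterate bounds of \cite{cai,liuzhou} are $\widetilde O(\Lambda R^2/N+(\Lambda\zeta^2)^{1/3}R^{4/3}N^{-2/3})$, with $\zeta$ taken as a quadratic mean. In \eqref{eq:cyclic}, the bracket size replaces the product $\Lambda\zeta$ in the second term, and smoothness is absent from both terms. The proof evaluates the brackets only along the trajectory.

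\section{Forgetting in replay settings}

In this section the tasks are convex and realizable, and the learner chooses which task to visit. Both of our methods rely on \eqref{eq:damage}: once a task has been visited, its gradient stays small for a time controlled by the brackets.

A {\bf round} consists of $2K$ GF visits of duration $\tau$. The first $K$ form a pass, and the other $K$ go to independent uniformly random tasks. Let $y_1,\dots,y_K$ be the starting points of the random visits, and set $\sigma=K\beta\tau^2$.

\begin{lemma}\label{lem:round}
Start a round in $\Omega$, and let $g_k$ be the value of $\|\nabla L_k\|$ just after the visit to $k$ in the pass. Conditionally on the starting point, for all $k$ and $i$,
\[
\tau\big(\E\|\nabla L_k(y_i)\|^2\big)^{1/2}\le\tau g_k+3\sigma.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:damage}, $\|\nabla L_k(y_i)\|\le g_k+\tau K\beta+\tau X$, where $X$ is a sum of at most $K$ independent copies of $\beta_{Jk}$ with $J$ uniform. We have $\E X^2\le(K\beta)^2+\sum_j\beta_{jk}^2\le2(K\beta)^2$.
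\end{proof}

\begin{theorem}\label{thm:replay}
For $N\ge2$, schedule $S=\lfloor N/2\rfloor$ rounds with $\tau^4=R^2/(\beta^2K^3S)$, and stop at a point $\hat\theta$ chosen uniformly among their $KS$ points $y_i$. Then
\[
\E L(\hat\theta)\le10\sqrt\beta R^{3/2}K^{-1/4}S^{-3/4}.
\]
\end{theorem}

\begin{proof}
For each visit, let $I$ be the integral of the loss being trained. By \eqref{eq:regret}, these integrals sum to at most $R^2/2$. The first inequality in \eqref{eq:ends} gives $\tau^2g_k^2\le2I$ for the visit to $k$ in a pass. We apply the second one to the random visits, whose tasks are independent of their starting points. With Lemma \ref{lem:round}, each round satisfies
\[
\tau\sum_i\E L(y_i)\le\E\sum_{\text{random visits}}I+\E\sum_k(\tau^2g_k^2+9\sigma^2)\le2\,\E\sum_{\text{all visits}}I+9K\sigma^2.
\]
Summing over the rounds gives $\E L(\hat\theta)\le R^2/(\tau KS)+9K^2\beta^2\tau^3$.
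\end{proof}

The optimal method has two stages. The first minimizes the Moreau envelopes of the tasks with an accelerated method, as in \cite{woodworth}. This brings the model close to a good point of each task, but the true losses may remain arbitrarily large, since the tasks may be arbitrarily steep. The second stage is one round, and the brackets guarantee that it repairs all the tasks together. Here a visit may also be used to evaluate the proximal map of the current task.

\begin{theorem}\label{thm:optimal}
For $N\ge2$, there is a randomized learner that makes at most $NK$ visits, stores a constant number of parameter vectors, and returns $\hat\theta$ with
\[
\E L(\hat\theta)\le C\sqrt\beta R^{3/2}K^{-1/4}N^{-3/2},
\]
where $C$ is a universal constant.
\end{theorem}

\begin{proof}
Theorem \ref{thm:replay} covers $N\le4$, so let $N\ge5$ and $\tau^4=R^2/(\beta^2K^3N^2)$. The envelopes $f_k(x)=\min_z\{L_k(z)+\|z-x\|^2/(2\tau)\}$ are convex, realizable and $1/\tau$-smooth, with $\tau\nabla f_k(x)=x-\prox_{\tau L_k}(x)$. Let $\Phi$ be their average. Let $\Pi$ be the projection on the ball of radius $R$ around $\theta_0$, which contains $\theta^*$ and lies in $\Omega$.

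\emph{First stage.} We use a variant of the methods of \cite{allenzhu,zhou} and include its short analysis. From $\theta_0$, take $K$ steps $x\mapsto\Pi(x-\tau\nabla f_k(x))$ with $k$ uniformly random, and let $w_0$ be the average of their starting points. By \eqref{eq:step}, $\E\Phi(w_0)\le R^2/(2\tau K)$.

Initialize $z=\theta_0$. In epoch $s=1,\dots,S=\lfloor(N-3)/2\rfloor$, set $\alpha=\alpha_s=2/(s+3)$ and $w=w_{s-1}$. Compute $\nabla\Phi(w)$ with $K$ visits, and then repeat $K$ times, with $k$ uniformly random:
\begin{gather*}
x=(1-\alpha)w+\alpha z,\qquad G=\nabla f_k(x)-\nabla f_k(w)+\nabla\Phi(w),\\
z^+=\Pi\big(z-\tau G/(3\alpha)\big),\qquad x^+=(1-\alpha)w+\alpha z^+,\qquad z\leftarrow z^+.
\end{gather*}
Let $w_s$ be the average of the points $x^+$. Smoothness, Young's inequality and the optimality of $z^+$ give
\begin{align*}
\Phi(x^+)&\le\Phi(x)+\tfrac\tau4\|G-\nabla\Phi(x)\|^2+\alpha\langle G,z^+-z\rangle+\tfrac{3\alpha^2}{2\tau}\|z^+-z\|^2\\
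&\le\Phi(x)+\tfrac\tau4\|G-\nabla\Phi(x)\|^2+\alpha\langle G,\theta^*-z\rangle+\tfrac{3\alpha^2}{2\tau}\big(\|z-\theta^*\|^2-\|z^+-\theta^*\|^2\big).
\end{align*}
Set $D=\Phi(w)-\Phi(x)-\langle\nabla\Phi(x),w-x\rangle\ge0$. By \eqref{eq:coco}, the second term has conditional mean at most $D/2$. Since $\alpha(\theta^*-z)=\alpha(\theta^*-x)+(1-\alpha)(w-x)$, the first and third terms together have conditional mean at most $(1-\alpha)(\Phi(w)-D)$. As $\alpha\le1/2$, we obtain
\[
\E\Phi(x^+)\le(1-\alpha)\E\Phi(w)+\tfrac{3\alpha^2}{2\tau}\E\big(\|z-\theta^*\|^2-\|z^+-\theta^*\|^2\big).
\]
Average over the epoch and divide by $\alpha_s^2$. The ratio $(1-\alpha_s)/\alpha_s^2$ equals $2$ for $s=1$ and is at most $1/\alpha_{s-1}^2$ afterwards, so the sum over epochs telescopes:
\begin{equation}\label{eq:stageone}
\E\Phi(w_S)\le\alpha_S^2\Big(2\,\E\Phi(w_0)+\frac{3R^2}{2\tau K}\Big)\le\frac{40R^2}{\tau KN^2}.
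\end{equation}

\emph{Second stage.} Run one round from $x=w_S\in\Omega$, and let $\hat\theta$ be uniform among $y_1,\dots,y_K$. The total number of visits is at most $(2S+3)K\le NK$. We condition on $x$ and set
\[
z_k=\prox_{\tau L_k}(x)\in\Omega,\qquad\delta_k=\|x-z_k\|=\tau\|\nabla L_k(z_k)\|,\qquad s_k=\delta_k+\sigma.
\]
Let $U$ be the composition of the flows that precede task $k$ in the pass. Nonexpansiveness and \eqref{eq:damage} give
\[
\|Ux-Uz_k\|\le\delta_k,\qquad\tau\|\nabla L_k(Uz_k)\|\le s_k.
\]
The visit to $k$ would move $Uz_k$ by at most $s_k$, so it moves $Ux$ by at most $s_k+2\delta_k\le3s_k$. Also, \eqref{eq:brezis} with $z=Uz_k$ gives $\tau g_k\le2\delta_k+\sigma$. Lemma \ref{lem:round} then yields
\begin{equation}\label{eq:small}
\tau\big(\E\|\nabla L_k(y_i)\|^2\big)^{1/2}\le4s_k.
\end{equation}

Now consider any visit of the round, to task $k$, from $y$ to $y'$, with loss integral $I\ge0$. Writing \eqref{eq:regret} at $z_k$ and recentering the squares at $x$, we get
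\[
I\le\tau L_k(z_k)+\tfrac12\|y-x\|^2-\tfrac12\|y'-x\|^2+\delta_k\|y'-y\|.
\]
The squares telescope to a nonpositive number, because the round starts at $x$. The last term sums to at most $3\sum_ks_k^2$ over the pass. Over the random visits its expected sum is at most $4\sum_ks_k^2$, by \eqref{eq:small} and $\|y'-y\|\le\tau\|\nabla L_k(y)\|$. The second inequality in \eqref{eq:ends}, together with \eqref{eq:small}, therefore gives
\[
\tau\sum_i\E L(y_i)\le2\tau\sum_kL_k(z_k)+(3+4+8)\sum_ks_k^2\le60\tau K\Phi(x)+30K\sigma^2.
\]
Thus $\E L(\hat\theta)\le60\,\E\Phi(w_S)+30K^2\beta^2\tau^3$. We conclude by \eqref{eq:stageone} and the choice of $\tau$.
\end{proof}

\section{Lower bounds on forgetting}

We now show that these rates cannot be improved. Fix $K\ge2$, $N\ge1$ and $\beta,R>0$. All the tasks below are smooth and convex, have bracket size at most $\beta$ on the whole space, and satisfy $\|\theta_0-\theta^*\|\le R$. The letter $c$ denotes positive universal constants.

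Let $m=\lfloor K/2\rfloor\ge K/3$. If $K$ is odd, the last task is zero. Fix a smooth function $\psi$ that vanishes on $(-\infty,2]$, with $0\le\psi',\psi''\le1$ and $\psi(7)\ge1$. Its rescaling $\psi_{\lambda,\delta}(s)=\lambda\delta^2\psi(s/\delta)$ has slope at most $\lambda\delta$ and second derivative at most $\lambda$.

\begin{theorem}\label{thm:lowerflow}
\emph{(a)} If $0\le\zeta\le\sqrt{\beta RN}$, there are tasks with $\frac1K\sum_k\|\nabla L_k(\theta^*)\|\le\zeta$ on which $N$ passes in the order $1,\dots,K$, with any visit durations, end with forgetting at least $c$ times the right side of \eqref{eq:cyclic}. They are realizable when $\zeta=0$.

\emph{(b)} There are realizable tasks on which every sequence of at most $NK$ GF visits ends with $L\ge c\sqrt\beta R^{3/2}K^{-1/4}N^{-3/4}$.
\end{theorem}

\begin{proof}
We start from two nearly parallel constraints, as in \cite{evron}. Given $n\ge1$ and $a,B>0$, set $\varepsilon=1/(2\sqrt n)$, $\delta=\varepsilon a/14$ and $\lambda=\sqrt{B/(3\delta)}$. On $\R^2$, let $s_\pm=\varepsilon x_1\pm x_2$ and $P_\pm=\psi_{\lambda,\delta}(s_\pm)$. Both losses vanish at $0$, and their bracket has norm at most $2(1+\varepsilon^2)^{3/2}\lambda^2\delta\le B$.

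Start at $(a,0)$. A visit to $P_+$ lowers $s_+$ by some $\Delta\in[0,s_+]$ and raises $s_-$ by $\Delta(1-\varepsilon^2)/(1+\varepsilon^2)$, and symmetrically for $P_-$. So $s_\pm$ stay nonnegative, and each visit multiplies their sum by at least $1-2\varepsilon^2$. After at most $n$ visits, the sum is at least $\varepsilon a=14\delta$. Therefore
\begin{equation}\label{eq:wedge}
P_++P_-\ge\lambda\delta^2=c\sqrt B\,(a/\sqrt n)^{3/2}.
\end{equation}

For (b), place $m$ such pairs in orthogonal planes, with $a=R/\sqrt m$, $B=K\beta$ and $n=6N$. Tasks in different pairs commute, so the bracket size is at most $\beta$. At least half of the pairs receive at most $2NK/m\le6N$ visits, and \eqref{eq:wedge} applies to each of them.

For (a), let the first $m$ tasks be $P_+$ and the next $m$ be $P_-$, with $a=R$, $B=\beta$ and $n=2N$. A pass then amounts to two visits, so \eqref{eq:wedge} gives the first term of \eqref{eq:cyclic}. This term dominates when $\zeta^2\le\beta\rho$, where $\rho=R/\sqrt N$.

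Otherwise, the second term dominates up to a constant, and $w=(\rho^2\zeta^2/\beta)^{1/3}$ lies in $[\rho,R]$. Let $W_0(u,s)$ be the convolution of $\max\{1,u,|s|\}$ with a fixed smooth probability density supported in $[-1,1]^2$. It is convex, has a bounded Hessian, and attains its minimum $1$ at the origin. It also satisfies
\begin{gather*}
0\le\partial_uW_0\le1,\qquad|\partial_sW_0|\le1,\\
W_0\ge2\ \text{ if }u\ge3,\qquad\partial_uW_0=0\ \text{ if }u\le6\text{ and }|s|\ge8.
\end{gather*}
Set $\eta=c_0\rho^2\zeta/w$, with $c_0$ a small universal constant, and $W(x)=\eta W_0(6x_1/R,x_2/w)$. Replace $P_\pm$ by $W\pm\zeta x_2$, and start at $(R,0)$. The bracket has norm $2\zeta\|\nabla\partial_2W\|=O(\zeta\eta/w^2)=O(c_0\beta)$, which is at most $\beta$ for $c_0$ small.

Since $|\partial_2W|\le\eta/w\le\zeta/2$, each of the $2N$ visits spends time at most $32w/\zeta$ in the strip $|x_2|\le8w$. The coordinate $x_1$ is nonincreasing, moves only in that strip, and has speed at most $6\eta/R$. Its total decrease is thus at most $384c_0R\le R/2$. The final forgetting is at least $2m\eta/K\ge c(\beta\zeta)^{1/3}\rho^{4/3}$.
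\end{proof}

For the last result, a {\bf learner} is any randomized algorithm that accesses the tasks through queries $(k,\theta,\tau)$. A query returns the value, gradient and Hessian of $L_k$ at $\theta$, its GF from $\theta$ at time $\tau$, and $\prox_{\tau L_k}(\theta)$. A visit is a run of consecutive queries to one task. Memory and computation are unlimited. We only require that the number of queries, and the norms of the queried points and of the output, be bounded by some number $Q$ independent of the dimension. The construction adapts the hidden chains of \cite{arjevani,woodworth}, with the slope of each link capped to control the brackets.

\begin{theorem}\label{thm:lowerall}
For every learner making at most $NK$ visits, there are realizable tasks, in a sufficiently large dimension, on which its output satisfies
\[
\E L(\hat\theta)\ge c\sqrt\beta R^{3/2}K^{-1/4}N^{-3/2}.
\]
\end{theorem}

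\begin{proof}
Set $\theta_0=0$, $n=6N+1$, $a=R/\sqrt{mn}$ and $\delta=a/(8n)$. Draw a uniformly random orthonormal family $(u_{i,j})_{i\le m,\,j\le n}$. Write $x_{i,j}=\langle u_{i,j},\theta\rangle$ and $x_{i,0}=a$, and call $\psi_{\lambda,\delta}(x_{i,j-1}-x_{i,j})$ the $j$-th link of chain $i$. Task $2i-1$ is the sum of the odd links of chain $i$, and task $2i$ is the sum of its even links.

All tasks vanish at $\theta^*=a\sum u_{i,j}$, which has norm $R$. The links of one task act on mutually orthogonal subspaces, so its gradient has norm at most $\lambda\delta\sqrt n$ and its Hessian has norm at most $2\lambda$. Different chains commute. Choosing $\lambda$ with $4\lambda^2\delta\sqrt n=K\beta$ thus gives bracket size at most $\beta$.

Consider an auxiliary run with a counter $j_i$ for each chain, initially $0$. When a visit starts at the task containing link $j_i+1$ of chain $i$, we increase $j_i$ by one. Queries are answered after deleting all links beyond the counters. The answers then depend only on the revealed vectors, namely the $u_{i,j}$ with $j\le j_i$. Given these vectors and the learner's randomness, each hidden vector is uniform on the unit sphere of their orthogonal complement. Its inner product with the next query point, or with the output, therefore exceeds $\delta$ in absolute value with probability at most $Q^2/(\delta^2(d-mn))$. For $d$ large, a union bound shows that with probability at least $1/2$ this never happens.

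On that event the auxiliary run coincides with the true one. Indeed, the current task never contains link $j_i+1$, so its deleted links involve only hidden vectors and have arguments at most $2\delta$. They contribute nothing to the value, gradient or Hessian. They do not affect the flow or the proximal map either, since these act separately on the subspace of each link.

At least half of the chains end with $j_i\le6N<n$, so that $x_{i,n}\le\delta$ at the output. By Jensen's inequality, the links of each such chain sum to at least $n\psi_{\lambda,\delta}((a-\delta)/n)\ge n\lambda\delta^2$. Hence
\[
\E L(\hat\theta)\ge\frac{n\lambda\delta^2}{12}=\frac{\sqrt{K\beta}}{24}\Big(\frac R{8n\sqrt m}\Big)^{3/2}.
\]
This holds on average over the family $(u_{i,j})$, and so for some fixed family.
\end{proof}

\begin{remark}
If the tasks are also known to be $\Lambda$-smooth, the optimal rate for $N\ge5$ is
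\[
\Theta\Big(\min\Big\{\frac{\Lambda R^2}{KN^2},\ \frac{\sqrt\beta R^{3/2}}{K^{1/4}N^{3/2}}\Big\}\Big).
\]
The first term is attained by the first stage of Theorem \ref{thm:optimal}, applied to the $L_k$ themselves with $\tau=1/\Lambda$. For the lower bound, replace $\lambda$ by $\min\{\lambda,\Lambda/2\}$ in the proof above. This determines, up to constants, when a bound on the brackets improves on the rate given by smoothness.
\end{remark}

\section{Conclusion}

We showed that the Lie bracket found in \cite{dherin} for two small steps controls forgetting over entire training runs. For any smooth losses, a net degradation of past tasks can come only from the bracket or from negative curvature. For convex realizable tasks, the bracket size determines the worst-case forgetting of cyclic training, of random replay and of the best possible learner, with no assumption on smoothness or dimension. Our bound for networks is limited to small model curvature, and all our schedules use known bounds on $R$ and $\beta$. Two problems remain open: controlling the curvature term under strong feature learning, and finding the optimal learner for tasks without a common minimizer.

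\end{document}
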